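# A Classification of the Strictly Decreasing Rewards That Admit a Greedy Rule of Airplane Refueling Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Airplane Refueling Problem (ARP), one time-dependent priority decides every interchange of adjacent jobs. We determine all objectives $\sum_j w_jf(C_j)$ with this property, where $f$ is strictly decreasing on $(0,\infty)$ and processing times and weights are arbitrary positive numbers. Such a priority exists exactly when $f$ is a Möbius function of $t$ or of $e^{\lambda t}$. No continuity is assumed.

We then analyze the resulting greedy algorithm. For the logistic reward $1/(e^{\lambda t}+\gamma)$ with $\lambda,\gamma>0$, its worst-case ratio is exactly $\gamma/((1+\gamma)\ln(1+\gamma))$. For every nonnegative convex reward in the class, the ratio is at least $3/5$. For robust appointment scheduling with a common underutilization rate, we improve the guarantee of this algorithm from $1.0604$ to $30/29<1.0345$.

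**Keywords:** airplane refueling problem, scheduling, priority indices, greedy algorithms, functional equations

## 1 Introduction

Consider $n$ jobs with processing times $p_j>0$ and weights $w_j>0$, processed on one machine from time zero without idle time. A *reward* is a strictly decreasing function $f:(0,\infty)\to\mathbb R$. We seek an order $\pi$ maximizing
$$F(\pi)=\sum_{j=1}^n w_jf(C_j),$$
where $C_j$ is the completion time of job $j$. Minimizing a strictly increasing cost is the same problem with the sign reversed. The Airplane Refueling Problem (ARP) of Gamow and Stern [1] is the case $f(t)=1/t$. It has a PTAS [2], and Harks [3] recently proved it NP-hard.

The ARP has an unusual local structure. If a pair of adjacent jobs starts at time $S$, the better order begins with the job having the larger value of
$$\phi_j(S)=\frac{w_j}{p_j(S+p_j)}.$$
Repeatedly choosing a job of maximum priority, as in Li et al. [4], therefore gives a locally optimal schedule. Lomachenko and Enikeev [5] implemented this greedy algorithm in $O(n\log n)$ time. They proved a guarantee of $9/20$, which their revised version raises to $1/2$.

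For other objectives, even the first greedy choice may be undefined. Take the cost $\sum_j w_jC_j^2$ and the jobs
$$(p,w)=(1,100),\quad(2,161),\quad(3,212).$$
When they are compared in pairs at time zero, the second should precede the first, the third should precede the second, and the first should precede the third. We therefore ask: **for which rewards does the greedy rule exist, and how good is it when it does?**

The closest earlier work concerns rules that are optimal on every instance. Such rules exist for linear costs [6] and exponential costs [7]. Rothkopf and Smith [8] showed that there are no other cases for a fixed index. Rothblum and Rothkopf [9] reached the same conclusion for dynamically recomputed indices, also through a transitivity argument. The ARP lies outside their list, yet its index decides every adjacent interchange correctly. Bansal et al. [10] study when such local comparisons imply global precedence. To our knowledge, the rewards for which an index decides the local comparisons have not been determined.

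We show that, up to a positive factor and an additive constant, they are exactly
$$-t,\qquad -e^{\lambda t},\qquad \frac1{t+u},\qquad \frac1{e^{\lambda t}+\gamma}\qquad(\lambda>0,\ u\ge0,\ \gamma\ge-1).\tag{1}$$
We call these functions, with any positive factor and additive constant, *Möbius rewards*. They are the decreasing fractional-linear functions of $t$ or $e^{\lambda t}$ with no pole at positive $t$. Every other reward has a cyclic triple of jobs at time zero.

The list includes logistic rewards, which model a soft common deadline. Let $G$ be the greedy value and $\mathrm{OPT}$ the optimum. For $f(t)=1/(e^{\lambda t}+\gamma)$ with $\gamma>0$, we prove
$$\inf\frac{G}{\mathrm{OPT}}=\frac{\gamma}{(1+\gamma)\ln(1+\gamma)},$$
where the infimum is over all instances. For all nonnegative convex Möbius rewards, we prove $G\ge\frac35\mathrm{OPT}$. For $1/(t+u)$, and hence for the ARP, the argument gives the factor $4\ln2-2>0.77$.

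The reward $1/(t+u)$ also governs the choice of order in Robust Appointment Scheduling (RAS) with a common underutilization rate [11]. Guarantees do not transfer directly between the ARP and this minimization problem [12]. RAS has an approximation scheme [11], but the best guarantee we know for a simple rule is the $1.0604$ of Schulz and Udwani [13]. We show that their locally optimal algorithm has ratio at most
$$\frac{30}{29}<1.0345.$$

Finally, the convex-hull implementation of [5] extends to the whole class, in the real-RAM model with the numbers $e^{\lambda p_j}$ given.

## 2 Adjacent-Interchange Criterion

Suppose that adjacent jobs $a,b$ occupy the interval from $S$ to $T=S+p_a+p_b$. The advantage of the order $a,b$ over the order $b,a$ is
$$\Delta_S(a,b)=w_a\bigl[f(S+p_a)-f(T)\bigr]-w_b\bigl[f(S+p_b)-f(T)\bigr].$$
We say that $a$ *beats* $b$ at time $S$ if $\Delta_S(a,b)>0$. An *interchange index* is a real function $\phi_j(S)=\phi(p_j,w_j,S)$ such that $\phi_a(S)-\phi_b(S)$ has the sign of $\Delta_S(a,b)$ for all jobs $a,b$ and all $S\ge0$. A *cyclic triple* consists of jobs $a,b,c$ such that, at time zero, $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$.

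A positive factor or an additive constant in $f$ does not affect these notions. When working with (1), we rescale time so that $\lambda=1$. Define positive functions $g,\tau,m$ as follows.

| $f(t)$ | $g(t)$ | $\tau(p)$ | $m(t)$ |
|---|---|---|---|
| $-t$ | $1$ | $p$ | $1$ |
| $-e^t$ | $1$ | $1-e^{-p}$ | $e^t$ |
| $1/(t+u)$ | $f(t)$ | $p$ | $f(t)$ |
| $1/(e^t+\gamma)$ | $f(t)$ | $1-e^{-p}$ | $e^tf(t)$ |

**Lemma 1 (Interchange index).** *Each reward in the table has the interchange index*
$$\phi_j(S)=\frac{w_j\,g(S+p_j)}{\tau(p_j)}.\tag{2}$$
*More precisely,*
$$\Delta_S(a,b)=w_b\bigl[f(S+p_b)-f(T)\bigr]\left(\frac{\phi_a(S)}{\phi_b(S)}-1\right).\tag{3}$$

*Proof.* In each row, $f(s)-f(s+p)=g(s)\tau(p)m(s+p)$. Hence the two terms of $\Delta_S(a,b)$ are $\phi_a(S)$ and $\phi_b(S)$ multiplied by the same positive number $\tau(p_a)\tau(p_b)m(T)$. ∎

For the converse, we first turn the absence of cyclic triples into a functional equation.

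**Lemma 2 (Parallel chords).** *Suppose that a reward $f$ has no cyclic triple. Then there is a positive, locally bounded Borel function $B$ on $(0,\infty)$ such that, with $A=fB$,*
$$A(x)-A(y)=f(x+y)\bigl(B(x)-B(y)\bigr)\qquad(x,y>0).\tag{4}$$

*Proof.* As in [10], consider the ratio
$$D(x,y)=\frac{f(x)-f(x+y)}{f(y)-f(x+y)}>0.$$
We have $D(y,x)=1/D(x,y)$, and $a$ beats $b$ at time zero exactly when $w_aD(p_a,p_b)>w_b$.

Suppose that $D(x,y)D(y,z)D(z,x)=\theta^3$ with $\theta>1$. Give jobs $a,b,c$ the lengths $x,y,z$ and the weights
$$w_a=1,\qquad w_b=D(x,y)/\theta,\qquad w_c=w_bD(y,z)/\theta.$$
Then $a$ beats $b$ and $b$ beats $c$. Since $w_cD(z,x)=\theta>w_a$, job $c$ beats $a$, a contradiction. A product below $1$ is excluded by reversing the triple. Thus the product always equals $1$.

Put $B(x)=D(1,x)$. Then $D(x,y)=B(y)/B(x)$, that is,
$$B(x)\bigl[f(x)-f(x+y)\bigr]=B(y)\bigl[f(y)-f(x+y)\bigr].$$
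This is (4). The function $B$ is Borel because $f$ is monotone. On an interval $[x_0,x_1]\subset(0,\infty)$ of length less than $1$, its numerator is bounded and its denominator is at least $f(x_1)-f(1+x_0)>0$. Hence $B$ is locally bounded. ∎

Equation (4) says that chords of the plane curve $(B,A)$ are parallel whenever their parameters have the same sum. This is the classical addition law on a conic [14]. For the ARP, the curve is the parabola $(t^2,t)$. Analytic solutions of more general addition equations were studied by Braden and Buchstaber [15]. We assume only monotonicity, so we first obtain smoothness by the standard method of integrating the equation [16].

**Lemma 3 (Smoothness).** *In Lemma 2, the functions $A$, $B$ and $f$ are infinitely differentiable.*

*Proof.* Choose smooth probability densities $\rho_1,\rho_2$ with compact supports in $(1,2)$ and $(3,4)$, respectively. Integrating (4) against $\rho_i(y)$ gives
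$$A(x)-I_i(x)B(x)=\int A(y)\rho_i(y)\,dy-M_i(x),\qquad i=1,2,$$
where
$$I_i(x)=\int f(x+y)\rho_i(y)\,dy,\qquad M_i(x)=\int f(x+y)(B\rho_i)(y)\,dy.$$
The functions $I_i$ are smooth, and $I_1>I_2$ because $f$ is strictly decreasing. Solving this linear system shows that $A$ and $B$ are of class $C^k$ whenever $M_1$ and $M_2$ are.

Each $M_i$ is continuous, since $B\rho_i$ is bounded with compact support and translation is continuous in $L^1$. Hence $A$ and $B$ are continuous.

Now suppose that $B\in C^k$ for some $k\ge0$. The Stieltjes measure $df$ is locally finite, and Fubini's theorem gives
$$M_i(x_2)-M_i(x_1)=\int_{x_1}^{x_2}\left(\int(B\rho_i)(s-x)\,df(s)\right)dx.$$
The inner integral is a $C^k$ function of $x$. Thus $M_i\in C^{k+1}$, and so $A,B\in C^{k+1}$. By induction, $A$ and $B$ are smooth, and so is $f=A/B$. ∎

**Theorem 4 (Classification).** *For a strictly decreasing $f:(0,\infty)\to\mathbb R$, the following are equivalent:*

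1. *$f$ has an interchange index;*
2. *$f$ has no cyclic triple;*
3. *$f$ is a Möbius reward.*

*Proof.* Statement 3 implies statement 1 by Lemma 1, and statement 1 clearly implies statement 2. Assume statement 2, and put
$$P(t)=(B(t),A(t)),\qquad V(t)=(1,f(2t)).$$
By (4),
$$\det\bigl(V(t),\,P(t+h)-P(t-h)\bigr)=0\qquad(|h|<t).$$
Differentiate one, three and five times in $h$ at $h=0$. It follows that $P'$, $P'''$ and $P^{(5)}$ are multiples of $V$. In particular, $A'(t)=f(2t)B'(t)$, and therefore
$$\omega(t):=\det(P',P'')=2f'(2t)B'(t)^2.$$

Since $\omega'=\det(P',P''')=0$, the function $\omega$ is constant. We claim that it is nonzero. If $B$ were constant, (4) would make $A$ and then $f$ constant. Hence $B'\ne0$ on some interval. On that interval, $f'(2t)$ cannot vanish identically, which proves the claim. In particular, $B'$ has no zero.

We may now write $P'''=\kappa P'$ with the smooth function $\kappa=B'''/B'$. Two further differentiations give
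$$P^{(5)}=(\kappa''+\kappa^2)P'+2\kappa'P''.$$
Thus $0=\det(P',P^{(5)})=2\kappa'\omega$, and $\kappa$ is constant.

Consequently, $A'$ and $B'$ solve $z''=\kappa z$. They are linearly independent because $\omega\ne0$, and $f(2t)=A'(t)/B'(t)$. There are three cases.

- If $\kappa<0$, then $B'$ has a zero in $(0,\infty)$, which is impossible.
- If $\kappa=0$, then $A'$ and $B'$ are affine, so $f$ is a fractional-linear function of $t$.
- If $\kappa=\lambda^2$ with $\lambda>0$, then $A'$ and $B'$ are combinations of $e^{\pm\lambda t}$, so $f(t)$ is a fractional-linear function of $e^{\lambda t}$.

Since $f$ is decreasing and has no pole at positive $t$, it has one of the forms (1), up to a positive factor and an additive constant. ∎

Allowing different jobs to have different rewards produces no further cases.

**Corollary 5.** *Let $\mathcal F$ be a nonempty family of rewards. Allow each job any $p_j,w_j>0$ and any $f_j\in\mathcal F$, with contribution $w_jf_j(C_j)$. If there is no cyclic triple, then all members of $\mathcal F$ are positive affine transforms of one Möbius reward.*

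*Proof.* Apply the argument of Lemma 2 to pairs consisting of a reward and a length. It gives positive numbers $B_f(x)$ with
$$B_f(x)\bigl[f(x)-f(x+y)\bigr]=B_h(y)\bigl[h(y)-h(x+y)\bigr]\qquad(f,h\in\mathcal F).$$
The left side does not depend on $h$. Comparing an arbitrary $h$ with $h=f$ shows that $h=\alpha_yf+\beta_y$ on $(y,\infty)$, with $\alpha_y>0$. These half-lines overlap and $f$ is strictly decreasing, so the coefficients do not depend on $y$. Theorem 4 completes the proof. ∎

## 3 The Greedy Algorithm

A *priority rule* is specified by a real function $\psi(p,w,S)$. Starting from $S=0$, it appends an unscheduled job $j$ maximizing $\psi(p_j,w_j,S)$, adds $p_j$ to $S$, and repeats. Every guarantee for a rule is required to hold for all resolutions of ties. A schedule is *locally optimal* if no adjacent interchange improves it.

For a Möbius reward, the *greedy algorithm* is the priority rule (2).

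**Theorem 6 (Two and three jobs).** *Let $f$ be a reward.*

*(a) A priority rule that always returns a locally optimal schedule exists if and only if $f$ is a Möbius reward. The same holds for a rule that is optimal on all two-job instances.*

*(b) A priority rule that is optimal on all instances with at most three jobs exists if and only if $f$ is $-t$, $-e^{\lambda t}$ or $e^{-\lambda t}$, with $\lambda>0$, up to a positive factor and an additive constant.*

*Proof.* (a) If the greedy algorithm selects $a$ at time $S$ and then $b$, we have $\phi_a(S)\ge\phi_b(S)$. By Lemma 1, its schedule is locally optimal. A locally optimal schedule of two jobs is optimal.

Conversely, a rule that is optimal for two jobs must give $a$ a strictly larger initial priority than $b$ whenever $a$ beats $b$ at time zero. Hence there is no cyclic triple, and Theorem 4 applies.

(b) For the three listed rewards, $\phi_a(S)/\phi_b(S)$ does not depend on $S$. Any schedule can therefore be sorted into the greedy order by adjacent interchanges that do not decrease its value.

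By (a), it remains to exclude $1/(t+u)$ and $1/(e^t+\gamma)$ with $\gamma\ne0$. For these rewards, $\phi_a(S)/\phi_b(S)$ is a positive constant times
$$\frac{S+u+p_b}{S+u+p_a}\qquad\text{or}\qquad\frac{e^{S+p_b}+\gamma}{e^{S+p_a}+\gamma}.$$
It is strictly monotone in $S$ when $p_a\ne p_b$.

Take three jobs with distinct lengths and with weights such that $\phi_j(0)=1$. Interchanging the first two jobs of a schedule leaves its value unchanged, whereas interchanging the last two changes it. Thus the value depends only on the last job, and the three possible values are distinct. Some job $c$ is therefore last in every optimal schedule.

This remains true after a sufficiently small increase of $w_c$. But now $c$ beats both other jobs at time zero, so every rule that is optimal for two jobs schedules it first. ∎

## 4 Approximation Guarantees

The nonnegative Möbius rewards are the positive multiples of the last two functions in (1), plus a nonnegative constant. Adding such a constant cannot decrease $G/\mathrm{OPT}$. We therefore take $f(t)=1/(t+u)$ or $f(t)=1/(e^t+\gamma)$. A job $a$ selected at time $S$ then contributes $\tau(p_a)\phi_a(S)$ to $G$.

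Fix an optimal schedule $\sigma$. We transform it into the greedy schedule by taking the jobs in greedy order and moving each one forward until it directly follows those already selected. The same forward move underlies the revised analysis in [5]. A different greedy rule for decaying rewards was analyzed by Chan and Bambos [17].

We begin with the logistic case.

**Theorem 7 (Exact ratio).** *For $f(t)=1/(e^t+\gamma)$ with $\gamma>0$, the infimum of $G/\mathrm{OPT}$ over all instances is*
$$\frac{\gamma}{(1+\gamma)\ln(1+\gamma)}.$$

*Proof.* Put $r(x)=f(x)/f(0)$, where $f(0)=1/(1+\gamma)$, and
$$K=\int_0^\infty r(x)\,dx=\frac{(1+\gamma)\ln(1+\gamma)}{\gamma}.$$
The function $-f'/f=e^t/(e^t+\gamma)$ is increasing and at most $1$. Hence
$$e^{-x}f(s)\le f(s+x)\le r(x)f(s)\qquad(s,x\ge0).\tag{5}$$
The left inequality implies
$$f(s)-f(s+p)\le\tau(p)f(s),\qquad \tau(p)r(x)\le\int_x^{x+p}r,\qquad r(x)\le\int_x^\infty r.\tag{6}$$

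During the transformation, let $H$ be the total contribution of the jobs not yet selected. Initially $H=\mathrm{OPT}$, and finally $H=0$.

Suppose that $a$ is selected at time $S$, and put $q=\phi_a(S)$. Number the unselected jobs ahead of $a$ as $1,\dots,k$, in their current order. Let $x_i=p_1+\dots+p_i$, with $x_0=0$. The jobs behind $a$ do not move, so this step decreases $H$ by
$$w_af(S+p_a+x_k)+\sum_{i=1}^kw_i\bigl[f(S+x_i)-f(S+x_i+p_a)\bigr].\tag{7}$$

By (5), (6) and the greedy inequality $\phi_i(S)\le q$,
$$w_if(S+x_i)\le w_if(S+p_i)\,r(x_{i-1})\le q\,\tau(p_i)\,r(x_{i-1})\le q\int_{x_{i-1}}^{x_i}r.$$
The first inequality of (6) then bounds the sum in (7) by $q\tau(p_a)\int_0^{x_k}r$. Similarly,
$$w_af(S+p_a+x_k)\le q\,\tau(p_a)\,r(x_k)\le q\,\tau(p_a)\int_{x_k}^\infty r.$$
Thus (7) is at most $Kq\tau(p_a)$. Summing over all steps gives $\mathrm{OPT}\le KG$.

For tightness, take $N$ jobs of length $\delta$ and weight $\tau(\delta)/f(\delta)$. Add one job of length $Q$ and weight $(1+\delta)\tau(Q)/f(Q)$. The initial priorities are $1$ and $1+\delta$, so the algorithm selects the added job first. As $Q\to\infty$, we have $G\to1+\delta$. Scheduling the $N$ short jobs first gives
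$$\mathrm{OPT}\ge\frac{\tau(\delta)}{f(\delta)}\sum_{i=1}^Nf(i\delta).$$
The right side tends to $K$ as $N\to\infty$ and then $\delta\to0$. ∎

For $\gamma=0$, the greedy algorithm is optimal, as shown in the proof of Theorem 6. For $-1\le\gamma<0$, write $\gamma=-e^{-u}$. Up to a positive factor, the remaining rewards are then
$$f(t)=\frac1{t+u}\qquad\text{and}\qquad f(t)=\frac1{e^{t+u}-1},\qquad u\ge0.\tag{8}$$

Let $\ell=\ln f$. Its second derivative is $(t+u)^{-2}$ or $e^{t+u}/(e^{t+u}-1)^2$, which is positive and decreasing in both cases. For $x\ge0$ and $p,t>0$, define
$$y_{x,p}(t)=\frac{f(t+x)f(t+p)}{f(t)f(t+x+p)}=\exp\left(-\int_0^x\!\!\int_0^p\ell''(t+v+z)\,dz\,dv\right).\tag{9}$$
This function takes values in $(0,1]$ and is nondecreasing in $t$. Put
$$L(x,p)=\int_0^\infty\bigl(1-y_{x,p}(t)\bigr)\,|f'(t+x+p)|\,dt.$$

The next lemma charges the loss from each interchange to the job that is overtaken.

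**Lemma 8 (Loss per job).** *Let $f$ be as in (8), and let $x_b$ be the start time of job $b$ in $\sigma$. Then*
$$\mathrm{OPT}-G\le\sum_bw_bL(x_b,p_b).$$

*Proof.* Carry out the transformation by adjacent interchanges. Consider the moment when job $a$, selected at time $S$, overtakes an unselected job $b$. Let $d$ be the total length of the jobs that overtook $b$ earlier. The pair starts at time $s=x_b+d$. Those earlier jobs have all been selected, and all previously selected jobs precede $b$. Hence $d\le S\le s$.

Since $\phi_a(S)\ge\phi_b(S)$,
$$\ln\frac{\phi_a(s)}{\phi_b(s)}\ge\ln\frac{\phi_a(s)}{\phi_b(s)}-\ln\frac{\phi_a(S)}{\phi_b(S)}=-\int_S^s\!\!\int_{p_a}^{p_b}\ell''(v+z)\,dz\,dv.$$
If $p_a\ge p_b$, the right side is nonnegative. Otherwise, for every $\delta\in(0,p_a]$,
$$[S,s]\times[p_a,p_b]\subseteq[d,d+x_b]\times[\delta,\delta+p_b].$$
In both cases, (9) gives
$$\frac{\phi_a(s)}{\phi_b(s)}\ge y_{x_b,p_b}(t)\qquad\text{for all }t\in(d,d+p_a].$$

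By (3), this interchange decreases the objective by at most
$$w_b\int_d^{d+p_a}\bigl(1-y_{x_b,p_b}(t)\bigr)\,|f'(t+x_b+p_b)|\,dt.$$
For fixed $b$, the intervals $(d,d+p_a]$ are disjoint, and the integrand is nonnegative. Summing over all interchanges proves the lemma. ∎

**Theorem 9 (Convex rewards).** *For every nonnegative convex Möbius reward, $G\ge\frac35\mathrm{OPT}$. For $f(t)=1/(t+u)$ with $u\ge0$, we have $G\ge(4\ln2-2)\,\mathrm{OPT}$.*

*Proof.* The reward $1/(e^t+\gamma)$ is convex on $(0,\infty)$ exactly when $\gamma\le1$. The constant $K$ in Theorem 7 increases with $\gamma$, because $r(x)=(1+\gamma)/(e^x+\gamma)$ does. For $0\le\gamma\le1$, the ratio is therefore at least $1/(2\ln2)>3/5$. It remains to treat (8).

Write $C=x+p$ and $R(x,p)=1-L(x,p)/f(C)$. By Lemma 8,
$$G\ge\sum_bw_bf(x_b+p_b)\,R(x_b,p_b).\tag{10}$$
The number $R(x,p)$ is the mean of $y_{x,p}$ under the probability density $|f'(t+C)|/f(C)$ on $(0,\infty)$. Its value for $u>0$ is the corresponding mean for $u=0$ conditioned on $t>u$. Since $y_{x,p}$ is nondecreasing, it suffices to bound $R$ from below when $u=0$.

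For $f(t)=1/t$, use $(t+x)(t+p)\le(t+C/2)^2$ and substitute $t=Cs/2$:
$$R(x,p)=\int_0^\infty\frac{Ct\,dt}{(t+x)(t+p)(t+C)}\ge\int_0^\infty\frac{2s\,ds}{(s+1)^2(s+2)}=4\ln2-2.$$
Together with (10), this proves the second claim.

For $f(t)=1/(e^t-1)$, put
$$\xi=1-e^{-x},\qquad\eta=1-e^{-p},\qquad\zeta=1-e^{-C},\qquad\mu=\frac{\xi+\eta+\zeta}{3}.$$
Under the substitution $z=e^t-1$, the function $y_{x,p}$ becomes $z(z+\zeta)/((z+\xi)(z+\eta))$, and the density becomes $\zeta/(z+\zeta)^2$. The arithmetic–geometric mean inequality gives
$$R(x,p)=\int_0^\infty\frac{\zeta z\,dz}{(z+\xi)(z+\eta)(z+\zeta)}\ge\int_0^\infty\frac{\zeta z\,dz}{(z+\mu)^3}=\frac{\zeta}{2\mu}\ge\frac{3}{2(2+\xi)}.\tag{11}$$
The last step uses $3\mu=2\zeta+\xi\eta$ and $\eta\le\zeta$.

We now average (11) over the optimal schedule, for an arbitrary $u\ge0$. The jobs with $x_b\ge x$ form a suffix of $\sigma$. Since $e^tf(t)$ is decreasing, moving this suffix to the front multiplies its contribution by at least $e^x$. All contributions are positive, so the suffix contributes at most $e^{-x}\,\mathrm{OPT}$ in $\sigma$.

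Choose a job $b$ with probability $w_bf(x_b+p_b)/\mathrm{OPT}$, and put $\xi_b=1-e^{-x_b}$. We have shown that $\Pr(\xi_b\ge z)\le1-z$ for $0\le z<1$. Hence $\mathbb E\,\xi_b\le1/2$. By (10), (11) and Jensen's inequality,
$$\frac{G}{\mathrm{OPT}}\ge\frac{3}{2(2+\mathbb E\,\xi_b)}\ge\frac35.\qquad∎$$

Lemma 8 bounds the loss separately for each job, so it also applies to RAS. In that problem, job $j$ has an overage rate $p_j>0$ and a duration in an interval of length $w_j>0$. All jobs have the same underutilization rate $u>0$. Mittal, Schulz and Stiller [11] showed that, with optimal appointment times, the worst-case cost of an order is
$$Z(\pi)=\sum_jw_j\frac{uC_j}{u+C_j}.$$
Here $\pi$ is the reverse of the appointment order, and $C_j$ is the sum of the overage rates up to and including job $j$ in $\pi$.

With $f(t)=1/(t+u)$, we have
$$Z(\pi)=u^2\sum_jw_j\bigl(f(0)-f(C_j)\bigr).\tag{12}$$
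The greedy algorithm for this reward is the locally optimal algorithm of [13].

**Theorem 10 (Appointment scheduling).** *For RAS with a common underutilization rate $u>0$, the greedy order $\pi^G$ satisfies*
$$Z(\pi^G)\le\frac{30}{29}\min_\pi Z(\pi).$$

*Proof.* By (12) and Lemma 8, it suffices to show that
$$L(x,p)\le\frac{f(0)-f(C)}{29},\qquad C=x+p.$$
Put $h=C/2$, $v=u/h$ and $N(s)=(s+1)(s+2)$. Since $xp\le h^2$,
$$L(x,p)=\int_u^\infty\frac{xp}{t^2+Ct+xp}\,\frac{dt}{(t+C)^2}\le\int_u^\infty\frac{h^2\,dt}{(t+h)^2(t+2h)^2}=\frac1h\int_v^\infty\frac{ds}{N(s)^2}.$$
We have $N'(s)=2s+3\ge2\sqrt{N(s)}$, and therefore
$$\int_v^\infty\frac{ds}{N(s)^2}\le\int_v^\infty\frac{N'(s)\,ds}{2N(s)^{5/2}}=\frac1{3N(v)^{3/2}}.$$

Also, $f(0)-f(C)=2/(hv(v+2))$. It follows that
$$\frac{L(x,p)}{f(0)-f(C)}\le\frac16\left(\frac{(v+1)^3(v+2)}{v^2}\right)^{-1/2}.$$
The right side is less than $1/29$, because
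$$\frac{(v+1)^3(v+2)}{v^2}=9+\left(5v+\frac7v\right)+\left(v^2+\frac2{v^2}\right)\ge9+2\sqrt{35}+2\sqrt2>\left(\frac{29}{6}\right)^2.\qquad∎$$

## 5 An $O(n\log n)$ Implementation

Lomachenko and Enikeev [5] reduce each greedy choice for the ARP to a planar extreme-point query. By Theorem 4, their method covers every reward with an interchange index.

As in [5], we use the deletion-only convex-hull structure of Hershberger and Suri [18]. For $n$ points, it needs $O(n\log n)$ preprocessing time and $O(n)$ space. An extreme-point query takes $O(\log n)$ time, and a deletion takes $O(\log n)$ amortized time.

**Theorem 11 (Running time).** *For every Möbius reward, the greedy algorithm can be implemented in $O(n\log n)$ time and $O(n)$ space in the real-RAM model. For rewards involving $e^{\lambda t}$, the numbers $e^{\lambda p_j}$ are assumed to be given.*

*Proof.* For $-t$ and $-e^t$, the priorities do not depend on $S$, and sorting suffices. For the other two rewards, respectively,
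$$\frac1{\phi_j(S)}=\left\langle\left(\frac{p_j}{w_j},\frac{p_j^2}{w_j}\right),(S+u,1)\right\rangle$$
and
$$\frac1{\phi_j(S)}=\left\langle\left(\frac{e^{p_j}-1}{w_j},\frac{1-e^{-p_j}}{w_j}\right),(e^S,\gamma)\right\rangle.$$
Thus each job corresponds to a fixed point, and each selection minimizes a linear functional over the remaining points. Jobs with the same point share a list, and the point is deleted when that list is exhausted. The query direction is updated by one addition or multiplication. There are $n$ queries and at most $n$ deletions. ∎

## 6 Conclusions

Among strictly decreasing rewards on $(0,\infty)$, a priority rule can solve all two-job instances exactly for the Möbius rewards. Requiring it to solve three-job instances as well leaves only the classical linear and exponential cases. Airplane refueling, appointment ordering with a common underutilization rate, and logistic soft deadlines all lie between these two requirements.

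The ratio for logistic rewards is exact. We do not claim that the constants $3/5$, $4\ln2-2$ and $30/29$ are tight. In particular, the worst ratio over all nonnegative convex Möbius rewards lies between $3/5$ and $1/(2\ln2)$, and we have not determined it. The classification also uses jobs of every positive length, so it does not cover bounded horizons or restricted sets of processing times.
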